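# Posterior Sampling for Probit Gaussian Process Classification in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process classification with the probit likelihood on $n$ points, when the kernel is available only through its values. If the prior variance is at most a constant times the noise variance, we sample the latent utilities from the full posterior, up to KL-divergence $\varepsilon$, in $O(n^2\log^2(n/\varepsilon))$ expected real arithmetic operations and $O(n)$ memory. Nothing is assumed about the labels or the decay of the eigenvalues. In this model $\Omega(n^2)$ kernel evaluations are necessary. The sampler is a Hamiltonian motion with random reflections, and we show that each flight removes a quarter of the KL-divergence. With error measured in total variation, it runs in time $\tilde O(sn^{3/2})$ for kernels with $s$-sparse features. It samples the posterior of a Nyström model with $k$ inducing points in time $\tilde O(nk^2)$.

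**Keywords:** Gaussian process classification, truncated Gaussian, Hamiltonian Monte Carlo, Nyström approximation

## 1. Introduction

Many prediction problems on DNA sequences and molecules have binary labels and a natural kernel. A Gaussian process classifier turns such a kernel into a posterior distribution, which is what the design of further experiments requires (Rasmussen and Williams (2006)). Ishikawa (2019) asked how to avoid the cubic cost of Gaussian processes on discrete data while staying close to the full posterior in KL-divergence. That work studied the Nyström method with inducing points drawn from a determinantal point process (DPP). It was originally planned around classification data, and turned to regression because uncertainty is easier to analyze there. We return to classification, where the posterior has no Gaussian formula.

Two kinds of methods are in use. The Laplace approximation, expectation propagation and standard variational methods fit a Gaussian to the posterior, which leaves an error that more computation does not remove. Sampling methods have no such error, but their known costs are high. For the data augmentation sampler of Albert and Chib (1993), the bound of Ascolani and Zanella (2025) grows with the top eigenvalue of the kernel matrix and gives cubic time in the worst case. Gradient methods face a condition number $\kappa$ that can be of order $n$, so even $\sqrt\kappa$ products with the kernel matrix would cost $n^{5/2}$. Lee et al. (2018) need only polylogarithmically many gradients for generalized linear models, but they assume good conditioning and incoherence. The method of Cousins and Vempala (2018) for a Gaussian restricted to a convex set uses $\tilde O(n^3)$ membership tests.

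The closest algorithm to ours is the exact Hamiltonian Monte Carlo method of Pakman and Paninski (2014), in which a particle moves along ellipses and bounces off one wall per label. Eberle and Lörler (2024) proved $L^2$ convergence for reflected Hamiltonian motion with random durations. This does not give a quadratic running time. The logarithm of the initial $L^2$ distance can be of order $n$, and the number of bounces before equilibrium must also be controlled. For smooth potentials, convergence in KL-divergence has been obtained by pairing the velocity with an optimal transport displacement (Lu (2026); Monmarché and Wang (2026); Mitra et al. (2026)). We use this idea.

In this work, we redraw the normal velocity at each bounce, and we derive both the convergence rate and the number of bounces from one identity. For bounded signal-to-noise ratio, the full probit posterior can then be sampled at the cost of reading the kernel matrix $O(\log^2(n/\varepsilon))$ times. To our knowledge, this is the first nearly quadratic bound that holds for all bounded kernels and all labels. We also obtain subquadratic time when the kernel has sparse features or a good Nyström approximation.

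Section 2 fixes the model and collects known results. Section 3 describes the sampler and Section 4 states its guarantees. The proofs are in Appendix A.

## 2. Background and Notation

The kernel matrix $K\in\mathbb R^{n\times n}$ is positive semidefinite, and $K_{\cdot,i}$ is its $i$-th column. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The standard Gaussian law is $\gamma$. Inside a divergence, a random variable stands for its law. We take $n\ge2$ and $0<\varepsilon<1/2$, and $\tilde O$ hides powers of $\log(n/\varepsilon)$.

Time is counted in real arithmetic. A kernel evaluation, an elementary function, the normal distribution function $\Phi$ or its inverse, and a uniform random number each cost one operation.

### 2.1 Gaussian Process Classification

The probit model is
$$f\sim N(0,K),\qquad z=f+\tau\xi,\qquad \xi\sim N(0,I_n),\qquad y_i=\operatorname{sign}(z_i). \tag{1}$$
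We observe $y_1,\dots,y_m$, where $1\le m\le n$, and the other points are test points. Rescaling $z$ does not change the labels, so we normalize
$$K_{ii}\le1,\qquad 0<\tau\le1 .$$
Thus $\tau^{-2}$ bounds the signal-to-noise ratio.

Our target is the posterior $p(z\mid y_{1:m})$ of the utilities. It determines the joint predictive law of all test labels. Given $z$, the law of $f$ is an ordinary regression posterior, which we do not sample.

### 2.2 The Posterior as a Truncated Gaussian

Let $\sigma_i=\pm\sqrt{K_{ii}+\tau^2}$, with sign $y_i$ for $i\le m$ and positive sign otherwise. Put
$$A_{ij}=\frac{K_{ij}+\tau^2\delta_{ij}}{\sigma_i\sigma_j},\qquad \lambda=\frac{\tau^2}{2}. \tag{2}$$
Then $A$ has unit diagonal and $A\succeq\lambda I$. Write $A=B^TB$, where the square matrix $B$ has unit columns $b_1,\dots,b_n$. This factorization is used only in the analysis. Under the change of variables $z_i=\sigma_i\langle b_i,x\rangle$, the posterior becomes
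$$\pi=\gamma(\,\cdot\mid\Omega),\qquad \Omega=\{x:\langle b_i,x\rangle\ge0\text{ for }i\le m\}. \tag{3}$$

### 2.3 DPP-Nyström Method

For a set $I$ of $k$ indices with invertible principal submatrix $K_I$, the Nyström approximation is $\tilde K=K_{\cdot,I}K_I^{-1}K_{I,\cdot}$. A $k$-DPP selects $I$ with probability proportional to $\det K_I$.

**Lemma 1.** (Belabbas and Wolfe (2009)) If $K$ has rank at least $k$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, then under the $k$-DPP,
$$\mathbb E\operatorname{tr}(K-\tilde K)\le(k+1)\sum_{i>k}\lambda_i .$$

### 2.4 Entropy and Transport

We often use the Donsker–Varadhan inequality
$$\mathbb E_\rho\, g\le KL[\rho\|\rho']+\log\mathbb E_{\rho'}e^{g}. \tag{4}$$
We also use two standard facts about a law $\rho'$ with a log-concave density relative to $\gamma$ (Bakry et al. (2014)). It satisfies the log-Sobolev inequality $KL[\rho\|\rho']\le\frac12\mathbb E_\rho|\nabla\log(\rho/\rho')|^2$, and it satisfies $\mathbb E_{\rho'}e^{\langle a,x-\mathbb Ex\rangle}\le e^{|a|^2/2}$ for all $a$.

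**Lemma 2.** (Brenier (1991); McCann (1997)) Let $\rho,\rho'$ be probability densities on $\mathbb R^N$, with $\rho'$ supported in a compact convex set $C$. There is a finite convex function on $\mathbb R^N$ whose gradient $T$ takes values in $C$, pushes $\rho$ forward to $\rho'$, and satisfies
$$\rho(x)=\rho'(T(x))\det\nabla T(x)\qquad\text{for $\rho$-almost every }x.$$
Here $\nabla T\succeq0$ is the density of the absolutely continuous part of the distributional Hessian.

## 3. Proposed Method

Consider a polyhedron $\Omega=\{x\in\mathbb R^N:\langle b_i,x\rangle\ge a_i,\ i\le m\}$ with unit normals and distinct bounding hyperplanes, called walls. Inside $\Omega$, a particle follows
$$\dot x=v,\qquad\dot v=-x .$$
When it hits wall $i$, we draw a Rayleigh variable $R$, with density $Re^{-R^2/2}$ on $(0,\infty)$, and set
$$v\leftarrow v+(R-\langle b_i,v\rangle)\,b_i . \tag{5}$$
A *flight* is this motion run for an independent exponential time of mean one. A new Gaussian velocity is drawn before each flight.

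Random durations were studied by Bou-Rabee and Sanz-Serna (2017). Rule (5) is the normal part of the thermal wall of kinetic theory, and similar rules appear in event-chain Monte Carlo (Michel et al. (2020)). We use it because every collision then delivers an impulse of at least $R$, however slowly the particle arrives. A bound on the total impulse therefore bounds the number of collisions.

For the polyhedron (3), it suffices to store $p=B^Tx$ and $q=B^Tv$. Rule (5) then reads one column of $A$. The new velocity is also produced from columns of $A$, by a Gibbs sampler analogous to the randomized Kaczmarz method (Strohmer and Vershynin (2009)). Set
$$H_0=\frac n2\log\frac4\lambda,\qquad M=\Big\lceil4\log\frac{2H_0}{\varepsilon}\Big\rceil,\qquad L=\Big\lceil\frac n\lambda\log\frac{3n^3}{\lambda\varepsilon}\Big\rceil .$$

**Algorithm 1** (Sampler for the probit posterior)

*Input:* access to entries of $K$, labels $y_{1:m}$, and $\tau,\varepsilon$.

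1. Draw $g\sim N(0,I_n)$ and set $p_i=\sqrt\lambda\,|g_i|$ for all $i$.
2. Repeat $M$ times:
   - (a) Draw $g\sim N(0,I_n)$ and set $q=Ag$.
   - (b) Repeat $L$ times: draw $i$ uniformly from $\{1,\dots,n\}$ and $g'\sim N(0,1)$, and set $q\leftarrow q+(g'-q_i)A_{\cdot,i}$.
   - (c) For an exponential time of mean one, move $(p,q)$ along $(p\cos t+q\sin t,\ q\cos t-p\sin t)$. Whenever some $p_i$ with $i\le m$ reaches zero, draw $R$, set $q\leftarrow q+(R-q_i)A_{\cdot,i}$, and continue from the new state.
3. Return $\hat z$ with $\hat z_i=\sigma_ip_i$.

The next zero of each $p_i$ has a closed form, so finding and performing a collision takes $O(n)$ operations.

## 4. Theoretical Analysis

Like Ishikawa (2019), we judge an approximation by its divergence from the full posterior. We first recall the corresponding guarantee for data augmentation.

**Theorem 1.** (Ascolani and Zanella (2025)) Started at KL-divergence $H$ from the probit posterior, the sampler of Albert and Chib reaches KL-divergence $\varepsilon$ in $O\big((1+\|K\|/\tau^2)\log(H/\varepsilon)\big)$ iterations.

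An iteration costs $O(n^2)$ after a matrix factorization, and $\|K\|$ is of order $n$ whenever the average kernel value is a positive constant. Our main result needs no factorization and does not depend on $\|K\|$.

**Theorem 2.** For every positive semidefinite $K$ with $K_{ii}\le1$, every $0<\tau\le1$ and all labels, Algorithm 1 satisfies
$$KL\big[\hat z\,\|\,p(z\mid y_{1:m})\big]\le\varepsilon .$$
It stores $O(n)$ numbers, and its expected number of operations, including kernel evaluations, is
$$O\Big(\frac{n^2}{\tau^2}\log^2\frac{n}{\tau\varepsilon}\Big).$$

The divergence is taken jointly over all in-sample and out-of-sample points. By the inequalities of Pinsker and Hoeffding, $O(\alpha^{-2}\log n)$ independent runs with $\varepsilon=\alpha^2/2$ give all predictive probabilities within $\alpha$, with high probability.

The dependence on $n$ is optimal up to logarithms. The following simple bound is analogous to those of Fernández et al. (2019) for kernel ridge regression.

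**Theorem 3.** Let $\tau=1$, $m=\lfloor n/2\rfloor$ and $y_1=\dots=y_m=1$. Suppose that an algorithm sees $K$ only through its entries. Suppose also that, for every positive semidefinite $K$ with $K_{ii}\le1$, it samples the test labels within total variation $1/24$ of their posterior. Then on $K=I_n$ it reads at least $m(n-m)/12$ entries in expectation.

Subquadratic time thus requires more information about the kernel. We treat two cases.

**Theorem 4.** Let $\tau\in(0,1]$ be a fixed constant and $K_{ii}\le1$. The following hold for all labels.

(a) Suppose that $K_{ij}=\langle\phi_i,\phi_j\rangle$ for given vectors $\phi_i$ with at most $s$ nonzero coordinates. Then $p(z\mid y_{1:m})$ can be sampled within total variation $\varepsilon$ in expected time $\tilde O(sn^{3/2})$.

(b) Given $k$ inducing points with $K_I$ invertible, the posterior of the model with kernel matrix $\tilde K$ can be sampled within total variation $\varepsilon$ in expected time $\tilde O(nk^2)$. This posterior satisfies
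$$KL\big[p_{\tilde K}(z\mid y_{1:m})\,\|\,p_K(z\mid y_{1:m})\big]\le\frac{6n}{\tau^4}\operatorname{tr}(K-\tilde K). \tag{6}$$

Part (a) covers the normalized spectrum kernel on sequences of length $s$ (Leslie et al. (2002)) and normalized inner products of sparse molecular fingerprints. These matrices may have full rank. In part (b), Lemma 1 bounds the expectation of (6) under a $k$-DPP by $6n\tau^{-4}(k+1)\sum_{i>k}\lambda_i$. So once the inducing points are drawn, DPP-Nyström classification has the usual cost of Nyström regression up to logarithms, with no Gaussian approximation of the posterior.

Theorems 2 and 4 rest on the following lemma.

**Lemma 3.** Let the polyhedron $\Omega\subset\mathbb R^N$ contain the ball of radius $r>0$ around $c$, and let $\pi=\gamma(\cdot\mid\Omega)$. Start a flight from independent $X_0,V_0$ with $\mathbb EV_0=0$ and
$$E_0=KL[X_0\|\pi]+KL[V_0\|\gamma]<\infty .$$
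Let $X$ be the final position and $H=KL[X\|\pi]$. Then
$$H\le\tfrac34E_0, \tag{7}$$
$$\mathbb E[\text{number of collisions}]\le\frac{3N+|c|^2+8(E_0-H)}{r}. \tag{8}$$

Neither bound involves the number of walls. The last term of (8) telescopes over successive flights, so the additional collisions caused by a poor start are bounded through the initial KL-divergence.

## 5. Conclusion

For bounded signal-to-noise ratio, sampling the full probit Gaussian process posterior from kernel evaluations takes time $n^2$ up to logarithmic factors, and no algorithm does better in the worst case. Sparse features or an accurate Nyström approximation with few inducing points give subquadratic time.

The analysis uses the Gaussian noise in (1) and does not cover the logistic likelihood. We have not studied rounding errors or run experiments. It remains open whether the exponent $3/2$ in Theorem 4(a) can be lowered to one.

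## Appendix A.

We first check that flights are well defined, and then prove Lemma 3 and Theorems 2 to 4.

### A.1 Invariance

Let $\mu=\pi\otimes\gamma$. The free motion is a periodic rotation of $\mathbb R^{2N}$, so it preserves volume and the Gaussian density. Consider the states whose free orbit meets two walls at once or touches a wall tangentially. They lie in the rotations of finitely many affine subspaces of codimension two, so they form a null set, which we discard.

Let $\Gamma_+$ and $\Gamma_-$ be the sets of states with $x$ on a facet $i$ of $\Omega$ and with $\langle b_i,v\rangle$ positive or negative, respectively. Give them the finite flux measures
$$\omega_\pm(dx,dv)=|\langle b_i,v\rangle|\,\pi(x)\gamma(v)\,dS(x)\,dv,$$
where $dS$ is surface measure. For $\zeta\in\Gamma_+$, let $\ell(\zeta)>0$ be the time until the next collision.

The map that sends $(\zeta,t)$ to the state reached from $\zeta$ after time $t<\ell(\zeta)$ has Jacobian $|\langle b_i,v\rangle|$. It therefore identifies $\omega_+\otimes dt$ with the restriction of $\mu$ to the orbits that meet a wall. The same holds for $\Gamma_-$ in reversed time. Comparing the two descriptions shows that moving to the next collision carries $\omega_+$ to $\omega_-$.

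Under either flux measure, the normal speed is Rayleigh and independent of the position and tangential velocity. Hence rule (5) carries $\omega_-$ to $\omega_+$.

The states just after collisions thus form a Markov chain with the finite invariant measure $\omega_+$. The motion is the suspension flow over this chain with roof function $\ell$. By Poincaré recurrence, the times between collisions have infinite sum almost surely, and a suspension flow preserves $\omega_+\otimes dt$ (Cornfeld et al. (1982)). The remaining orbits simply rotate.

So the motion is defined for all times from every absolutely continuous initial law, and it preserves $\mu$. When it starts from $\mu$, collisions with outgoing state in a set $G$ occur at rate $\omega_+(G)$.

### A.2 Proof of Lemma 3

Let $\theta$ be the duration of the flight and $(X,V)=(X_\theta,V_\theta)$. Put
$$d(x)=KL[\operatorname{law}(V\mid X=x)\,\|\,\gamma],\qquad D=\mathbb E\,d(X).$$
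Since $\mu$ is invariant, the chain rule and data processing give
$$H+D=KL[(X,V)\|\mu]\le E_0. \tag{9}$$
By (4), both $(X_0,V_0)$ and $(X,V)$ have finite second moments.

**An identity.** Let $T:\mathbb R^N\to\Omega$ be smooth and bounded, with bounded derivative, and set $u(x)=x-T(x)$. Between collisions,
$$\frac{d}{dt}\langle u(X_t),V_t\rangle=|V_t|^2-V_t^T\nabla T(X_t)V_t-\langle u(X_t),X_t\rangle .$$
A collision with wall $i$ at $x$ adds $Jb_i$ to the velocity, where $J\ge R>0$. It changes $\langle u,V\rangle$ by $-J(\langle b_i,T(x)\rangle-a_i)$.

We integrate over $[0,\theta]$ and take expectations. The initial term vanishes, because $V_0$ is centered and independent of $X_0$. Since $\theta$ is an independent exponential time of mean one,
$$\mathbb E\int_0^\theta g(X_t,V_t)\,dt=\mathbb E\,g(X,V)$$
for every $g$ of at most quadratic growth. We obtain
$$\mathbb E\Big[|V|^2-V^T\nabla T(X)V-\langle u(X),X+V\rangle\Big]=\mathbb E\sum_{\text{collisions}}J\big(\langle b_i,T(x)\rangle-a_i\big). \tag{10}$$
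Every summand on the right is nonnegative, because $T$ takes values in $\Omega$.

**The number of collisions.** Take $T\equiv c$. Each summand in (10) is then at least $rR$. Whether the $j$-th collision occurs is independent of the $j$-th Rayleigh variable, and $\mathbb ER>1$. So the right side is at least $r$ times the expected number of collisions. On the left,
$$|V|^2-\langle X-c,X+V\rangle\le2|V|^2+|c|^2 .$$
Applying (4) to $|V|^2/4$, conditionally on $X$, gives $\mathbb E|V|^2\le4D+2N\log2$. Together with (9), this proves (8).

**The contraction.** Let $C$ be the intersection of $\Omega$ with a large closed ball, and let $\rho$ be the density of $X$. Take the map $T$ of Lemma 2 from $\rho$ to $\pi(\cdot\mid C)$.

The mollifications of $T$ are smooth, take values in $C$, and have bounded positive semidefinite derivatives. They and their derivatives converge almost everywhere to $T$ and $\nabla T$. Apply (10) to them. Using Fatou's lemma for $V^T\nabla T\,V$ and dominated convergence for the other terms, we get
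$$0\le\mathbb E\Big[|V|^2-V^T\nabla T(X)V-\langle u(X),V\rangle-\langle u(X),X\rangle\Big]. \tag{11}$$

By Lemma 2, $\nabla T(X)$ is positive definite almost surely. Apply (4) conditionally on $X$, first to $\frac12(|V|^2-V^T\nabla T\,V)$ and then to $-\langle u,V\rangle$. The Gaussian integrals give
$$\mathbb E\big[|V|^2-V^T\nabla T\,V\mid X\big]\le2d(X)-\log\det\nabla T,$$
$$\mathbb E\big[-\langle u,V\rangle\mid X\big]\le d(X)+\tfrac12|u|^2 .$$
Moreover, $\langle u,X\rangle=\frac12(|X|^2-|T|^2+|u|^2)$. Substituting into (11), the terms in $|u|^2$ cancel, and
$$\mathbb E\Big[\log\det\nabla T(X)+\tfrac12|X|^2-\tfrac12|T(X)|^2\Big]\le3D .$$
By Lemma 2, the expression in brackets equals $\log(\rho/\pi)(X)+\log\pi(C)$. Letting the ball grow gives $H\le3D$. With (9), this yields $\frac43H\le E_0$. ∎

### A.3 Proof of Theorem 2

**The initial position.** On the positive orthant, the initial law of $p$ has the following density relative to $N(0,A)$:
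$$2^n\lambda^{-n/2}(\det A)^{1/2}\exp\Big(\tfrac12p^TA^{-1}p-\frac{|p|^2}{2\lambda}\Big)\le e^{H_0}.$$
The inequality uses $\det A\le1$ and $A\succeq\lambda I$. Hence the initial divergence from $\pi$ is at most $H_0$. For later use, we also have
$$\gamma(\Omega)\ge e^{-H_0}. \tag{12}$$

**The velocities.** Condition on the indices drawn in step 2(b). The velocity is centered Gaussian. Its initial covariance $\Sigma_0=BB^T$ has spectrum in $[\lambda,n]$. An update with index $i$ replaces $\Sigma-I$ by $P_i(\Sigma-I)P_i$, where $P_i=I-b_ib_i^T$. Thus
$$\Sigma_L-I=Q(\Sigma_0-I)Q^T$$
for a product $Q$ of $L$ orthogonal projections. In particular, $\Sigma_L\succeq\lambda I$. The inequality $a-1-\log a\le(a-1)^2/a$ gives
$$KL[N(0,\Sigma_L)\|\gamma]\le\frac{\|\Sigma_L-I\|_F^2}{2\lambda}\le\frac{n^2\|Q\|_F^2}{2\lambda}.$$
For a uniform index, $\mathbb E|P_iw|^2=|w|^2-|B^Tw|^2/n\le(1-\lambda/n)|w|^2$. Therefore $\mathbb E\|Q\|_F^2\le ne^{-\lambda L/n}$. By convexity of the divergence and the choice of $L$, each new velocity has $KL[V_0\|\gamma]\le\varepsilon/6$. It is centered and independent of the position.

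**Accuracy and cost.** Let $h_j$ be the divergence of the position from $\pi$ after $j$ flights. By (7), $h_j\le\frac34(h_{j-1}+\varepsilon/6)$, so
$$h_M\le(3/4)^MH_0+\varepsilon/2\le\varepsilon .$$

Define $c$ by $B^Tc=\sqrt\lambda\,\mathbf 1$. Then $|c|^2=\lambda\mathbf 1^TA^{-1}\mathbf 1\le n$, and $\Omega$ contains the ball of radius $\sqrt\lambda$ around $c$. Summing (8), the expected total number of collisions is at most
$$\frac{M(4n+1)+8H_0}{\sqrt\lambda}=O\Big(\frac n\tau\log\frac n{\tau\varepsilon}\Big).$$
Steps 2(a) and 2(b) use $M(n+L)$ further columns of $A$. Each column is computed when needed, in $O(n)$ operations, and then discarded. This gives the stated time and memory. ∎

### A.4 Proof of Theorem 3

For $i\le m<j$, let $K^{ij}=I_n+e_ie_j^T+e_je_i^T$. This matrix is positive semidefinite with unit diagonal. Under $I_n$, the posterior probability of $y_j=1$ is $1/2$. Under $K^{ij}$, the pair $(z_i,z_j)$ has correlation $1/2$ and is independent of the other coordinates, so this probability is $2/3$.

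The probabilities that the algorithm outputs $y_j=1$ on the two inputs therefore differ by at least $1/6-2/24=1/12$. With shared randomness, the two runs agree until entry $(i,j)$ or $(j,i)$ is read. On $I_n$, this must happen with probability at least $1/12$. Summing over the $m(n-m)$ pairs proves the claim. ∎

### A.5 Proof of Theorem 4

Constants in this section may depend on $\tau$. Suppose that the kernel has $s$-sparse features $\phi_i$. After deleting unused coordinates, their dimension is at most $ns$. We work with $x=(w,\xi)$ and $z_i=\langle\phi_i,w\rangle+\tau\xi_i$, so that the unit normals are $b_i=(\phi_i,\tau e_i)/\sigma_i$. For $\beta\ge0$, put
$$\Omega_\beta=\{x:\langle b_i,x\rangle\ge-\beta\text{ for }i\le m\},\qquad\pi_\beta=\gamma(\cdot\mid\Omega_\beta).$$
The target is $\pi_0$. The next lemma saves time by ignoring walls that are too far away to be hit soon, a familiar device in event-driven simulation.

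**Lemma 4.** Let $0<\delta<1/2$ and $\Lambda\ge\log(n/\delta)$. Suppose that the initial position has law $\rho$ with $\|d\rho/d\pi_\beta\|_{L^2(\pi_\beta)}\le e^\Lambda$. There is a procedure whose output equals a variable of law $\pi_\beta$ on an event $G$ of probability at least $1-3\delta$, and
$$\mathbb E[\text{time}\cdot1_G]\le ns\Lambda\cdot\operatorname{polylog}(n\Lambda/\delta).$$

*Proof.* Consider $M'=\lceil4\log(\Lambda/\delta^2)\rceil$ flights with exact Gaussian velocities. Since $KL[\rho\|\pi_\beta]\le2\Lambda$, (7) and Pinsker's inequality put the final law within total variation $\delta$ of $\pi_\beta$. Except with probability $\delta$, all durations are at most $t_*=\log(M'/\delta)$.

Collisions depend only on the projection of the motion onto the span of $b_1,\dots,b_m$. Apply (8) in this span, choosing $c$ as in Section A.3. Each flight has $O(n+\Lambda)$ expected collisions, and the stationary collision rate is $O(n)$.

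We store the trajectory as $x(t)=a\cos t+a'\sin t$. An impulse $Jb_i$ at time $t$ adds $-Jb_i\sin t$ to $a$ and $Jb_i\cos t$ to $a'$. So performing a collision, or inspecting one wall, costs $O(s)$. If $\Lambda>n$, we can afford to inspect every wall after every collision. Assume from now on that $\Lambda\le n$.

Let $g_i=\langle b_i,x\rangle+\beta$ be the gap to wall $i$, and let $q_i=\langle b_i,v\rangle$ be its derivative. Condition on durations that are at most $t_*$. We claim that, for a large constant $C$ and $S=C\sqrt\Lambda$, the following hold except with probability $\delta$.

- (i) At all times, $|q_i|\le S$ for all $i\le m$.
- (ii) At each grid time $0,1/n,2/n,\dots$ of each flight, $\#\{i:g_i\le u\}\le C(nu+\Lambda)$ for all $u>0$.

By Cauchy–Schwarz, it suffices to bound the failure probability by $\delta^2e^{-2\Lambda}$ when the initial law is $\pi_\beta$. By (12), $\pi_\beta$ has density at most $e^{O(n)}$ relative to $\gamma$. Hence
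$$\mathbb E|\langle b_i,x\rangle|=O(\sqrt n),\qquad\mathbb Ee^{|\xi|^2/4}\le e^{O(n)}. \tag{13}$$

*Proof of (i).* If (i) fails for wall $i$, there are two cases.

In the first case, $|q_i|>S/2$ at the start of a flight or just after a collision. Under $\gamma$, and under the normalized flux measure of any facet, $|q_i|$ is stochastically dominated by the norm of a three-dimensional standard Gaussian. That norm exceeds $S/2$ with probability at most $3e^{-S^2/16}$. By Section A.1, this case has probability $O(M'nt_*e^{-S^2/16})$.

In the second case, $|q_i|$ passes continuously from $S/2$ to $S$, so
$$\int|\langle b_i,X_t\rangle|\,1\{|q_i|>S/2\}\,dt\ge S/2 .$$
Position and velocity are independent in the stationary law. So (13) and Markov's inequality give the same probability bound.

*Proof of (ii).* Given $w$, the variables $y_i\xi_i$ are independent standard Gaussians, conditioned to exceed thresholds $t_i(w)$. Their densities are at most $1+(t_i)_+$, and $g_i=\tau(y_i\xi_i-t_i)/|\sigma_i|$. Also, $\sum_i(t_i)_+^2\le|\xi|^2$.

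Fix any constant $C'$. By (13), $\sum_i(t_i)_+=O(n)$ except with probability $e^{-C'\Lambda}$. For such $w$, the count in (ii) is a sum of independent Bernoulli variables with total mean $O(nu)$. By Chernoff's bound, it exceeds twice its mean plus $C'\Lambda$ with probability at most $e^{-C'\Lambda}$. By monotonicity, only the values $u=2^j/n$ with $0\le j\le\lceil\log_2n\rceil$ need to be checked.

The union bounds over walls, grid times and values of $u$ cost a factor $e^{O(\Lambda)}$. Taking $C'$ and then $C$ large proves the claim.

*The procedure.* Inspect every wall at the start of a flight. If a wall inspected at a grid time has gap $g$, inspect it next after
$$l=\max\{1,\lfloor ng/(2S)\rfloor\}$$
grid steps. Call it active during that period if $g\le2S/n$. Search for collisions only among the active walls.

Under (i), an inactive wall keeps its gap in $[g/2,3g/2]$ until its next inspection, so no collision is missed. Under (ii), only $O(\Lambda)$ walls are active at once. The search therefore costs $O(s\Lambda)$ per collision and per grid step.

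It remains to count inspections. At each of the $l$ grid times of a period, the gap is at most $6Sl/n$. So, apart from the last inspection of each wall in each flight, their number is at most
$$\sum_{\text{grid times }t}\ \sum_i\min\Big\{1,\frac{6S}{n\,g_i(t)}\Big\}.$$
Grouping the gaps dyadically and using (ii), the inner sum is $O(S\log n+\Lambda)$. There are $O(M'nt_*)$ grid times and $O(M'n)$ expected collisions, and a new velocity costs $O(ns)$. This proves Lemma 4. ∎

In both parts below, we construct a procedure that agrees with an exact sample on an event of probability at least $1-\varepsilon/2$. Its expected time on that event is at most a known bound $W$. We stop it after $2W/\varepsilon$ operations and return an arbitrary value if it has not finished. Its expected time is then at most $2W$. By Markov's inequality, its total variation error is at most $\varepsilon$.

**Part (a).** We anneal by moving the walls. For $\beta_0=\sqrt{2\log(4n/\varepsilon)}$, a draw from $\gamma$ is within total variation $\varepsilon/4$ of $\pi_{\beta_0}$. The vector $c'=(0,\sigma/\tau)$ satisfies $\langle b_i,c'\rangle=1$ and $|c'|^2\le2n/\tau^2$. We lower $\beta$ from $\beta_0$ to zero in $n_*=\lceil\beta_0|c'|\rceil=\tilde O(\sqrt n)$ equal steps $\Delta$, so that $\Delta|c'|\le1$.

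If $x\sim\pi_{\beta+\Delta}$, then $x+\Delta c'$ has a law $\rho$ on $\Omega_\beta$ with
$$\frac{d\rho}{d\pi_\beta}(x)=\frac{e^{\Delta\langle c',x\rangle}}{\mathbb E_{\pi_\beta}e^{\Delta\langle c',x\rangle}}\le e^{\Delta\langle c',\,x-\mathbb E_{\pi_\beta}x\rangle},$$
by Jensen's inequality. By Section 2.4, this density has $L^2(\pi_\beta)$ norm at most $e$.

At each step, we translate the current point and apply Lemma 4 with $\delta=\varepsilon/(12n_*)$ and $\Lambda=\log(n/\delta)$. We couple the steps successively with exact samples. The total failure probability is at most $\varepsilon/2$, and $W=\tilde O(n_*ns)=\tilde O(sn^{3/2})$.

**Part (b), running time.** Features $\phi_i\in\mathbb R^k$ for $\tilde K$ are obtained from a Cholesky factor of $K_I$ in time $O(nk^2)$. The function $U=-\log\Phi$ satisfies $U\ge0$ and $0\le U''\le1$. The posterior density of $w$ is proportional to $e^{-F}$, where
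$$F(w)=\tfrac12|w|^2+\sum_{i\le m}U(y_i\langle\phi_i,w\rangle/\tau).$$
This is an average of $m$ functions that are $1$-strongly convex and $\kappa$-smooth, with $\kappa=1+m/\tau^2$. The method of Johnson and Zhang (2013) halves the expected suboptimality with $O(m+\kappa)$ component gradients. Since $F(0)-\min F\le n$, it finds in time $\tilde O(nk)$ a point $\hat w$ with $F(\hat w)\le\min F+1$, except with probability $\varepsilon/4$.

Draw $w$ uniformly from the cube of half-width $(k\kappa)^{-1/2}$ around $\hat w$, and draw $\xi$ from its exact conditional law. On this cube, smoothness gives $F\le\min F+3$. Strong convexity gives $\int e^{-F}\le3^ke^{-\min F}$. Hence the initial density relative to $\pi_0$ is at most $e^{O(k\log n)}$. Lemma 4 with $s=k$ and $\delta=\varepsilon/12$ gives $W=\tilde O(nk^2)$.

**Part (b), the bound (6).** Now let $\phi_i\in\mathbb R^n$ be exact features of $K$, and let $P$ project onto the span of the inducing features. The vectors $P\phi_i$ are features of $\tilde K$, and
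$$t:=\operatorname{tr}(K-\tilde K)=\sum_i|(I-P)\phi_i|^2 .$$
Put $\mathcal L(w)=\sum_{i\le m}U(y_i\langle\phi_i,w\rangle/\tau)$. The exact and approximate posteriors of $w$ are $\nu\propto e^{-\mathcal L(w)}\gamma$ and $\tilde\nu\propto e^{-\mathcal L(Pw)}\gamma$. The log-Sobolev inequality for $\nu$ gives
$$KL[\tilde\nu\|\nu]\le\mathbb E_{\tilde\nu}|\nabla\mathcal L(w)-\nabla\mathcal L(Pw)|^2+\mathbb E_{\tilde\nu}|(I-P)\nabla\mathcal L(Pw)|^2 .$$

Under $\tilde\nu$, the vector $(I-P)w$ is standard Gaussian on the kernel of $P$. Since $U''\le1$ and $\|K\|\le n$, the first term is at most $nt/\tau^4$.

By Cauchy–Schwarz and $(U')^2\le2U$, the second term is at most $2t\tau^{-2}\,\mathbb E_{\tilde\nu}\mathcal L(Pw)$. On the $k$-dimensional range of $P$, convexity and integration by parts give
$$\mathbb E\mathcal L\le\mathbb EF\le F(0)+\mathbb E\langle\nabla F(w),w\rangle=m\log2+k\le2n .$$
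So the second term is at most $4nt/\tau^2$.

Finally, given $w$, the $z_i$ are independent Gaussians of variance $\tau^2$, truncated to a half-line when $i\le m$. Truncation to a half-line does not increase the variance. So shifting the location parameter by $h$ costs at most $h^2/(2\tau^2)$ in KL-divergence. The shifts between the two models are $\langle\phi_i,(I-P)w\rangle$, which cost at most $t/(2\tau^2)$ in expectation. The chain rule and data processing now give (6). ∎
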